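# Keeping Up with Natural Policy Gradient Takes $T^{3/4}$ Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative agents that see rewards only in communication rounds must estimate gradients from old samples. Xiong and Singh (2026) showed that, by predicting future policies, they can take $T$ steps of natural policy gradient (NPG) with $\widetilde O(T^{3/4})$ rounds. Because NPG travels a total distance of only $O(\sqrt T)$, one might expect a better predictor to lower the exponent. We prove that no method can lower it when gradients must be accurate.

We construct three-agent cooperative games with at most $A$ actions per agent in which NPG, even with adversarial gradient errors of size $T^{-2}$, earns reward $0.9$ after $T$ steps. Any algorithm with at most $(A/T)^2$ samples needs $\widetilde\Omega(T^{3/4})$ rounds to earn more than $0.1$. With more agents and smaller errors, the result extends to every polynomial sample budget and to a uniform initial policy. Some accuracy requirement is necessary: if errors of size $2/T$ are allowed, the optimal exponent tends to $1/2$ as the polynomial budget grows.

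## 1 Introduction

In decentralized multi-agent reinforcement learning, synchronization can cost much more than sampling. It is therefore natural to ask how rarely agents can synchronize while doing as well as a gradient method that synchronizes at every step.

Xiong and Singh (2026) approach this question with *base policy prediction*. Agents extrapolate the latest gradient, sample from the extrapolated policies, and reweight those samples until the prediction becomes stale. For a fixed number of agents, their Appendix A.1 bounds the rounds for $T$ NPG steps with $\varepsilon$-accurate gradients by $\widetilde O(T^{3/4}+T\varepsilon^{1/4})$. This count does not use their suboptimality-gap assumption. That assumption makes $T=2/\varepsilon$ steps enough for an approximate equilibrium, which gives their rate $\varepsilon^{-3/4}$.

The exponent $3/4$ comes from the error of a first-order extrapolation, so it looks improvable. An algorithm could extrapolate to higher order, fit a reward model, or abandon gradients altogether. We show that none of these helps in the worst case.

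**Table 1.** Rounds needed for $T$ NPG steps with at most $A$ actions per agent. The integer $k\ge1$ is fixed.

| Result | Gradient error | Samples | Rounds |
|---|---|---|---|
| Xiong and Singh; Theorem 4.2(a) | $\varepsilon\le2/T$ | $A\cdot\mathrm{poly}(T/\varepsilon)$ | $\widetilde O(T^{3/4})$ |
| Theorem 4.1 | $T^{-(k+3)/2}$ | $\le(A/T)^{k+1}$ | $\widetilde\Omega(T^{3/4})$ |
| Theorem 5.1 (uniform start) | $T^{-k-4}$ | $\le(A/T^{k+6})^{k+1}$ | $\widetilde\Omega(T^{3/4})$ |
| Theorem 4.1 | $2/T$ | $\le(A/T)^{k+1}$ | $\widetilde\Omega(T^{1/2})$ |
| Theorem 4.2(b) | $2/T$ | $\widetilde O(A^kT^4)$ | $O(T^{1/2+1/(2k)})$ |

The paper has three results.

- **The exponent $3/4$ is optimal for accurate NPG.** The lower bound applies to all randomized algorithms, even with noiseless rewards. The algorithm need not reproduce the trajectory. It only has to approach the final reward.
- **Coarse gradients permit fewer rounds.** With about $A^k$ samples, the exponent reaches $3/4$ at an accuracy between $T^{-k/2}$ and $T^{-(k+3)/2}$. At accuracy $2/T$, the infimum of the exponent over polynomial budgets is $1/2$.
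- **A uniform start does not help.** Two extra agents remove the need for a special initial policy.

These results concern the cost of matching NPG. They are not lower bounds for finding an arbitrary Nash equilibrium, and the hard games are not claimed to satisfy the gap assumption.

## 2 Related Work

**Sample Reuse and Limited Adaptivity.** The closest work is Xiong and Singh (2026), which gives no lower bound. Lin, Wang and Zhou (2024) analyze NPG with reused trajectories. Paczolay et al. (2026) prove sample lower bounds for policy optimization. Qiao and Wang (2024) give batch lower bounds for Markov games that are doubly logarithmic at constant horizon. Reweighting samples within a small ball, as in Theorem 4.2(b), has a precedent in Carmon et al. (2023). We know of no earlier lower bound on the rounds needed to match $T$ NPG steps.

**Parallel Optimization.** Hiding a chain that can be uncovered only one link per round is a standard method (Nemirovski, 1994; Balkanski and Singer, 2018). Related bounds cover stationary points (Zhou et al., 2025) and local search (Brânzei, Panageas and Paparas, 2026). Babichenko and Rubinstein (2020) embed hidden paths in potential games. Our information-theoretic step is of this kind. The new part is a game in which NPG itself traverses nearly $T^{3/4}$ links in $T$ steps.

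**Learning Dynamics.** Andrade, Frongillo and Piliouras (2022) simulate Turing machines by replicator dynamics in general matrix games. Anagnostides et al. (2026) construct potential games in which multiplicative weights is exponentially slow. We need the dynamics to compute quickly while increasing a bounded common reward. Two of our devices, dual-rail encoding and deadbeat control, are classical in circuit design and control theory.

## 3 Preliminaries

A cooperative game has agents $0,\dots,n-1$, each with at most $A$ actions, and a common reward $r(\boldsymbol a)\in[0,1]$. It is both a potential game and a Markov cooperative game of horizon one. Write $r(\pi)$ for the expected reward and $\ell_i(a,\pi)=r(a,\pi_{-i})$. We use the step size $\eta=1/(2n)$ of Xiong and Singh and treat $n$ as a constant.

**Definition 3.1 (Accurate run).** Product policies $\pi^0,\dots,\pi^T$ form an *$\varepsilon$-accurate run* if, for all $i$ and $t$,
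$$\pi_i^{t+1}(a)\propto\pi_i^t(a)\exp\big(\eta\hat\ell_i^t(a)\big),\qquad \|\hat\ell_i^t-\ell_i(\cdot,\pi^t)\|_\infty\le\varepsilon .$$

An algorithm knows the action sets and $\pi^0$. In each *round* it chooses a list of joint actions and then receives an independent, unbiased, $[0,1]$-valued reward for each. Each entry counts as one *sample*. Computation and coordination are free. The lower bounds allow exact rewards and correlated output policies.

## 4 The Main Case: A Prescribed Initial Policy

### 4.1 Hiding a Chain in Rare Actions

This subsection gives intuition only. Appendix A contains the construction and proof.

**Pulses.** The policy of agent 0 behaves like a Gaussian whose mean stores a vector. One coordinate drifts steadily and serves as a clock. The other agents nearly always play an idle action. The clock makes each of their remaining actions rise briefly to probability about $\rho^2$ and then vanish. We call this a *pulse*.

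A pulse lasting $D$ steps shifts the stored vector by about $\rho$. This shift can influence a later pulse if $\rho D\gtrsim1$. Each pulse uses about $\rho^2/D$ of the reward range, so $T/D$ pulses are affordable if $T\rho^2/D^2\lesssim1$. Both conditions hold at $D=1/\rho=T^{1/4}$, which gives $T^{3/4}$ pulses.

**Amplification.** The game hides a sequence of joint actions. When the components of one secret pulse together, they write a faint description of the next secret into the stored vector. Pairs of pulses amplify this description until it suppresses every wrong candidate. An algorithm cannot read the description without sampling the current secret jointly.

**Clock Reset.** Pulses also disturb the clock, and uncorrected disturbances grow exponentially. A group of four pulses cancels the clock's error to first order.

### 4.2 Theoretical Results

**Theorem 4.1.** Fix integers $k\ge1$, $n\ge k+2$ and $\mu\ge2k+11$. There is a constant $C_1$ such that the following holds for all large $T$, all $0<\varepsilon\le2/T$, and $A=T^\mu$. There are action sets of size at most $A$, a full-support policy $\pi^0$, and a distribution over cooperative games such that:

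1. In every game in its support, every $\varepsilon$-accurate run from $\pi^0$ has $r(\pi^T)\ge0.9$.
2. Every algorithm with at most $(A/T)^{k+1}$ samples and at most
$$(\log T)^{-C_1}\min\Big\{T^{3/4},\ T^{1/2}(\varepsilon T)^{-1/(2k+2)}\Big\}$$
rounds outputs a policy with expected reward at most $0.1$.

These games have at most $A^{k+1}T^{2k+11}$ joint actions. The bound thus holds until the budget is within a factor $T^{O(k)}$ of reading the whole game in one round.

**Theorem 4.2.** Let $0<\varepsilon\le2/T$ and fix $k\ge1$. In any cooperative game and from any $\pi^0$, an $\varepsilon$-accurate run can be produced with probability at least $1-1/T$ using either

- **(a)** $O(T^{3/4})$ rounds and $\widetilde O(AT^2/\varepsilon^2)$ samples, or
- **(b)** $O(T^{1/2}\varepsilon^{-1/(2k)})$ rounds and $\widetilde O(A^kT^2/\varepsilon^2)$ samples.

Part (a) is the method of Xiong and Singh with a simplified trigger. Its proof is included to keep the comparison self-contained.

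**Corollary 4.3.** Fix $k\ge1$, $n\ge k+2$ and $\alpha\ge1$. Let $\varepsilon=2T^{-\alpha}$ and $A=T^\mu$, with $\mu$ sufficiently large. Let $R$ be the worst-case number of rounds needed to produce an $\varepsilon$-accurate run with probability $2/3$ from $(A/T)^{k+1}$ samples.

- If $\alpha\ge(k+3)/2$, then $R=\widetilde\Theta(T^{3/4})$.
- For every $\alpha$, we have $\widetilde\Omega(T^{1/2})\le R\le O(T^{1/2+\alpha/(2k)})$.

*Proof.* Both algorithms of Theorem 4.2 fit the budget when $\mu$ is large. On the games of Theorem 4.1, an algorithm that succeeds with probability $2/3$ earns expected reward at least $0.6$. ∎

## 5 Uniform Initialization

The policy $\pi^0$ in Theorem 4.1 is independent of the secrets, but some of its probabilities are exponentially small. NPG can create this policy itself during a warm-up phase.

**Theorem 5.1.** Fix integers $k\ge1$, $n\ge k+4$ and $\mu\ge3k+15$. There is a constant $C_2$ such that, for all large $T$ and $A=T^\mu$, some distribution over cooperative games with at most $A$ actions per agent has the following properties.

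1. Every $T^{-k-4}$-accurate run from the uniform policy has $r(\pi^T)\ge0.9$.
2. Every algorithm with at most $(A/T^{k+6})^{k+1}$ samples and $T^{3/4}/(\log T)^{C_2}$ rounds has expected reward at most $0.1$.

In particular, no fixed polynomial budget in $A$ and $T$ lowers the exponent for every constant number of agents.

## 6 Conclusion

Base policy prediction is round-optimal, up to logarithms, for running NPG accurately with a polynomial sample budget. At the coarser accuracy $2/T$, larger budgets bring the exponent arbitrarily close to $1/2$, and no lower. For accuracy $2/T$ with a budget linear in $A$, our results leave the exponent between $1/2$ and $3/4$. The two-agent case also remains open.

# Appendix

## A Analysis of the Hard Games

### A.1 Parameters

Put $L=\ln T$ and $\Lambda=L^C$. In this appendix, $\widetilde O(\cdot)$ hides a power of $L$ whose exponent **does not depend on $C$**. Fix $C$ so large that every term $\widetilde O(\Lambda^{-1/2})$ below is at most $L^{-10}$. A quantity is *negligible* if it is $e^{-\Omega(L^2)}$. It remains so after multiplication by any polynomial in $T$. Define
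$$T_0=\frac{T}{\Lambda^{6k+7}},\qquad \rho=\max\{\Lambda T_0^{-1/4},(\varepsilon T_0)^{1/(2k+2)}\},\qquad \sigma=(\rho^2\sqrt\Lambda)^k,\qquad \zeta=\frac\sigma\Lambda,$$
$$M=\Big\lfloor\frac1{8\rho\Lambda}\Big\rfloor,\quad D=2\lceil\rho\sqrt{T_0}\rceil,\quad N=2\Big\lfloor\frac{\sqrt{T_0}}{\Lambda^3}\Big\rfloor+1,\quad \Gamma=\frac\Lambda{2M},\quad B=\lfloor\log_2(AT^{-7/8})\rfloor .$$
For large $T$,
$$T^{-1/4}\le\rho\le\Lambda^{-3},\qquad \rho D\ge\Lambda^2,\qquad \Gamma N=O(D/\Lambda),\qquad (4N+6)MD\le T_0. \tag{1}$$

Gradient errors enter the proof only through their accumulated effect on log-weights. This effect is $O(\rho^{2k+2})$ during the first $T_0$ steps and $O(1)$ afterwards.

One unit of time is $D$ NPG steps. Times lie on the grid $h\mathbb Z$, where $h=1/D$. The symbol $\int_a^b f$ means the exact sum $h\sum_{a\le t<b}f(t)$. Let $\psi(u)=\sqrt{\Lambda/2\pi}\,e^{-\Lambda u^2/2}$, so that $\int_{-1/2}^{1/2}\psi=1+O(h\sqrt\Lambda)$.

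**Lemma A.1.** There is a multiset $W\subset[-L,L]^T$ of size $T^{2k+10}$ such that, whenever $\|y\|_1\le1$, the distribution on $W$ proportional to $e^{\langle y,w\rangle}$ has mean within $T^{-k-1}$ of $y$ in each coordinate.

*Proof.* Draw the points independently from a standard Gaussian conditioned on the cube. Tilting this law by $y$ gives mean $y$ up to a negligible error, and $\mathbb E e^{\langle y,w\rangle}\ge1$.

The functions $e^{\langle y,w\rangle}$ and $w_ce^{\langle y,w\rangle}$ are bounded by $LT$ and are $L^2T$-Lipschitz in $y$ for the $\ell_1$ norm. By Hoeffding's inequality, each empirical average has error at most $T^{-k-3}$ except with probability $2e^{-T^2/(2L^2)}$. Take a union bound over all coordinates and a $T^{-k-5}$-net of size $e^{O(TL)}$. The ratios of the averages then have error $O(T^{-k-3})$. ∎

### A.2 The Game

**Schedule.** Agent 0 has actions $(l,w)\in\{0,\dots,N\}\times W$. We call $l$ the *block*. The odd blocks $l<N$ are *working* blocks. Put $t_l=4Ml$.

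Working block $l$ has the *window* $[t_l,t_l+M]$. It uses consecutive *slots* $[s-\frac12,s+\frac12)$ with $s=t_l+1,t_l+2,\dots$. Coordinate 0 is its *clock*, with basis vector $e_0$.

Each working block contains $\lfloor M/(3L^2)\rfloor$ consecutive *stages*. Number all stages $j=0,\dots,K-1$ in time order. Let $H_j=M$ if stage $j$ is last in its block, and $H_j=1$ otherwise. Put
$$\lambda=6+\sqrt{35},\qquad J_j=\Big\lfloor\log_\lambda\frac1{L^2H_j\sigma}\Big\rfloor,\qquad\text{so that}\quad 1\le J_j=O(L).$$
Stage $j$ has one *selection* slot and then $J_j$ *amplifier* slots. Each of these slots is immediately followed by a *reset* of four slots. A stage has at most $L^2$ slots, so all slots lie in the first half of their window.

Stage $j$ owns distinct coordinates $(j,i,m,\beta)$ of its block, called *rails*. Here $i\in[k+1]$, $m\in[B]$ and $\beta\in\{0,1\}$.

**Secrets.** Each agent $i\in[k+1]$ has an idle action, one candidate of level 0, and candidates $(j,\theta)$ for $1\le j\le K$ and $\theta\in\{0,1\}^B$. Any further agents have a single action.

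For each $i$ and $j$, choose a *secret* candidate $\theta_i^j$ of level $j$, uniformly and independently. Write $\theta^j=(\theta^j_i)_i$. The other candidates are *decoys*. Candidates of level $K$ are *final*.

Rail $(j,i,m,\beta)$ is *hot* if $\beta$ differs from bit $m$ of $\theta_i^{j+1}$, and *cold* otherwise. Let $\chi_j$ be the indicator vector of the hot rails of stage $j$.

**Pulses.** A *pulse* is an action assigned to a slot. Every action $p$ of agents $1,\dots,k+1$ has a vector $\kappa_{p,l}$ and a scalar $b_{p,l}$ for each block $l$. These are zero unless specified.

- For each reset, agent 1 has four pulses, one per slot, with vectors $e_0+f_1,\dots,e_0+f_4$ in that block. The $f_m$ are supported on four coordinates used by nothing else. Their Gram matrix $G$ has diagonal entries $10$ and
$$G_{31}=\tfrac32,\quad G_{32}=-8,\quad G_{41}=-\tfrac13,\quad G_{42}=\tfrac32,\quad G_{21}=G_{43}=0 .$$
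Such vectors exist because $G$ is diagonally dominant.
- For each amplifier slot and each rail $c$ of its stage, agent 1 has two pulses, with vectors $e_0\pm e_c$.
- Candidates of level $j<K$ are the pulses of the selection slot of stage $j$. They have the vector $e_0$ in that block.
- In addition, candidate $(j+1,\theta)$ of agent $i$ has the summand $-L^5\sum_m e_{(j,i,m,\theta_m)}$ in the block of stage $j$. We say that it *reads* these rails. A secret reads only cold rails, while every decoy reads a hot rail.

Pulses other than decoys are *live*. Let $\bar\kappa_s$ be the sum of the vectors of the live pulses in slot $s$, with all rail components deleted. It does not depend on the secrets. With sums over the slots of block $l$, put
$$\bar y_l(t)=-\Lambda(t-t_l)e_0+\sum_{s\le t}\bar\kappa_s .$$
For a pulse $p$ in slot $s$ of block $l$, set
$$b_{p,l}=\Lambda(s-t_l-h/2)-\sum_{s'<s}\langle\kappa_{p,l},\bar\kappa_{s'}\rangle\ \in(0,\,0.6\Lambda M).$$
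Let $g_p$ be the continuous piecewise linear function that vanishes on $[s-1,s]$ and whose slope jumps by $\langle\kappa_{p,l},\bar\kappa_{s'}\rangle$ at each $s'$. Then $|g_p(t)|=\widetilde O(|t-s|+|t-s|^2)$, and
$$\int_{t_l}^t\big(b_{p,l}+\langle\kappa_{p,l},\bar y_l\rangle\big)=\Big[\ln\psi(u-s)+g_p(u)\Big]_{u=t_l}^{u=t}. \tag{2}$$
For final candidates, set $b_{p,N}=D/\Lambda$.

**Reward.** For $\boldsymbol a=(a_1,\dots,a_{k+1})$, define
$$U=\Gamma l-\rho\Lambda w_0\mathbf 1\{l\text{ working}\}+\sum_{i}\Big(b_{a_i,l}+\frac{\langle\kappa_{a_i,l},w\rangle}\rho\Big)+\sum_{j\text{ in block }l}\mathbf 1\{\boldsymbol a=\theta^j\}\frac{\langle\chi_j,w\rangle}\rho,$$
$$r=\frac1{50}+\frac U{\eta D}+0.95\cdot\mathbf 1\{l=N,\ \boldsymbol a=\theta^K\}.$$
We call the terms containing $\chi_j$ *hints* and the last term of $r$ the *prize*. Only these depend on the secrets.

By (1), $|U|=O(D/\Lambda)+\widetilde O(1/\rho)=O(D/\Lambda)$, so $r\in[0,1]$. Since $K\le MN\le T^{3/4}$, every agent has at most $A$ actions. Each block uses $O(M)\le T$ coordinates.

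**Initial policy.** Put $\nu_l=(t-t_l)/(4M)$. If all other agents were idle and there were no errors, agent 0 would follow the *free policy*, proportional to
$$\exp\big(-\Lambda\nu_l^2-\rho\Lambda(t-t_l)w_0\mathbf 1\{l\text{ working}\}\big).$$
Start agent 0 at this policy with $t=0$. Let $q_l(t)$ be the free policy's mass on block $l$.

For a non-idle action $p$ of agent $i\in[k+1]$, write
$$x_p=\pi_i(p)/\rho^2,\qquad z_p=\ln\big(x_p/\pi_i(\text{idle})\big).$$
Final candidates start at $z_p(0)=-L^3$. A pulse in slot $s$ of block $l$ starts at
$$z_p(0)=\ln\psi(t_l-s)+g_p(t_l)-\int_0^{t_l}q_l(t)\big(b_{p,l}-\Lambda(t-t_l)\big). \tag{3}$$
This initial policy is independent of the secrets.

### A.3 Equations of the Run

Fix the secrets and an accurate run. Put $t^*=t_N-3M$. We prove the following invariant for $t\le t^*$ by induction on time.

> **(I)** A live pulse during its slot $s$ satisfies $x_p(t)\le\sqrt\Lambda\,e^{-\Lambda(t-s)^2/4}$. In every other case, $x_p(t)\le e^{-L^2}$.

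In Sections A.3 and A.4, assume (I) at all times before some $\bar t\le t^*$. All statements are asserted for times up to $\bar t$. In particular, each live pulse satisfies $\int x_p\le4$ and $\int|t-s|x_p=O(\Lambda^{-1/2})$.

For a working block $l$, define
$$F_l=\sum_px_p\kappa_{p,l}+\rho^{2k}\sum_{j\text{ in block }l}\chi_j\prod_ix_{\theta_i^j},\qquad y_l(t)=-\Lambda(t-t_l)e_0+\int_0^tF_l,$$
$$v_l=y_l-\bar y_l,\qquad V_l(t)=\int_{t_l}^tv_l .$$
Then $\|\int F_l\|_1=\widetilde O(M)$. Each non-clock coordinate of $y_l$ is $\widetilde O(1)$, because only $\widetilde O(1)$ live pulses affect it.

If candidate $p$ reads the last stage of a block $l'$, put
$$R_p(t)=\int_0^t\pi_0(\text{block }l')\,\langle\kappa_{p,l'},y_{l'}\rangle .$$
For all other actions, put $R_p=0$.

**Lemma A.2.** Let $p$ be a pulse in slot $s$ of block $l$. In the window,
$$z_p(t)=\ln\psi(t-s)+g_p(t)+\langle\kappa_{p,l},V_l(t)\rangle+R_p(t)+\mathrm{err}. \tag{4}$$
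The error is $\widetilde O(\sigma)$ for secrets and at most $\zeta$ in absolute value otherwise. Before the window, $z_p(t)\le-\Lambda/4+R_p(t)$. After it, $z_p(t)\le z_p(t_l+M)+o(1)$. Final candidates satisfy $z_p(t)=-L^3+R_p(t)+o(1)$.

*Proof.* Each NPG step adds $h$ times the marginal of $U$ to a log-weight, apart from the prize and the gradient error. The prize has negligible effect by (I). The log-weight of $(l,w)$ therefore differs from its free value by
$$\rho\Big\langle\int F_l,w\Big\rangle+\rho^2\int\sum_px_pb_{p,l}+O(\rho^{2k+2}).$$
The first two terms are $\widetilde O(\rho M+\rho^2\Lambda M^2)=o(1)$. They are negligible in non-working blocks, and in working block $l$ before time $t_l$.

Up to a common constant, block $l$ thus has log-weight
$$-\Lambda\nu_l^2+O\big(L(1+|\nu_l|)\big). \tag{5}$$
Its mass is negligible when $|\nu_l|\ge3/4$, and negligibly close to 1 when $|\nu_l|\le1/4$. For a working block, its mass before $t_l$ is $q_l+O(\rho^{2k+2})$, since only blocks $l-1$ and $l$ matter when $-3/4\le\nu_l\le0$.

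When $|\nu_l|\le3/4$, we have $\rho\|y_l\|_1\le1$. By Lemma A.1, the conditional mean of $w$ in block $l$ is then $\rho y_l+O(L\rho^{2k+2})$.

Sum the advantage of $p$ over the idle action, and use (2) and (3). The errors in block mass and conditional mean act for $O(M)$ time, with coefficients $\widetilde O(1/\rho)$. Together with the direct gradient errors, they contribute
$$\widetilde O(M\rho^{2k+1})=\widetilde O(\rho^{2k}/\Lambda)\le\zeta .$$
A hint affects only secrets, and contributes $\widetilde O(\rho^{2k}\Lambda^{k/2})=\widetilde O(\sigma)$. This proves (4) and the formula for final candidates.

Before the window, the integrand in (3) is positive, and $\ln\psi(t_l-s)+g_p(t_l)\le-\Lambda/3$. After the window, $b_{p,l}+\langle\kappa_{p,l},y_l\rangle\le-0.4\Lambda M+\widetilde O(M)<0$, and $R_p$ changes negligibly. These facts give the other two bounds. ∎

### A.4 Reset, Amplification and Selection

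We drop the block index. For a slot $s$, define
$$v^s=v(s-\tfrac12),\qquad V^s=V(s-\tfrac12)+\tfrac12v^s,\qquad E_s=|V_0^s|+|v_0^s| .$$
We call $E_s$ the *clock error*. For each live pulse of the slot, put $\xi_p=\langle\kappa_p,V^s\rangle+R_p(s-\frac12)$. Direct summation gives, for $t$ in the slot,
$$V(t)=V^s+(t-s)v^s+\int_{s-1/2}^t(t-u-h)F(u)-(t-s)_+\bar\kappa_s, \tag{6}$$
$$v^{s+1}=v^s+\int_{\rm slot}F-\bar\kappa_s,\qquad V^{s+1}=V^s+v^{s+1}+\int_{\rm slot}(s-u-h)F(u). \tag{7}$$

**Lemma A.3 (One slot).** Suppose $E_s\le1$ and $|\xi_p|\le1/2$ for all live pulses of the slot. Then these pulses satisfy (I) during the slot. Once the slot is complete, $\int_{\rm slot}x_p=e^{\xi_p}+\widetilde O(\Lambda^{-1/2})$. On the clock and reset coordinates, up to errors $\widetilde O(\Lambda^{-1/2})$,
$$v^{s+1}=v^s+\sum_p(e^{\xi_p}-1)\kappa_p,\qquad V^{s+1}=V^s+v^{s+1}. \tag{8}$$

*Proof.* In (6), use $0\le t-u-h\le|t-s|+|u-s|$. Then (4) gives
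$$e^{z_p(t)}=\psi(t-s)\exp\big(\xi_p+\widetilde O(|t-s|+\Lambda^{-1/2})\big). \tag{9}$$
We have $x_p\le e^{z_p}$, $\widetilde O(|u|)\le\Lambda u^2/4+o(1)$ and $e^{1/2}<\sqrt{2\pi}$. These give the bound in (I).

Wherever (I) holds, the idle action has probability $1-\widetilde O(\rho^2\sqrt\Lambda)$. Summing (9) now gives $\int x_p$, and (7) gives (8). ∎

**Lemma A.4 (Reset).** A reset entered with clock error $O(L^{-3})$ satisfies the hypotheses of Lemma A.3 throughout, and ends with clock error at most $L^{-4}$.

*Proof.* Number its slots $1,\dots,4$, and let $u_m=V_0^m$. Its four private coordinates are initially negligible. Applying (8) successively shows that all $u_m$ and $\xi_m$ are $O(L^{-3})$. Up to errors $O(L^{-6})$,
$$\xi_m=u_m+\sum_{m'<m}(m-m')G_{mm'}\xi_{m'},\qquad u_{m+1}=2u_m-u_{m-1}+\xi_m\quad(m\ge2).$$
Hence $\xi_1=u_1$, $\xi_2=u_2$ and $u_3=3u_2-u_1$. Next,
$$\xi_3=u_3+3u_1-8u_2=2u_1-5u_2,\qquad u_4=2u_3-u_2+\xi_3=0,$$
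$$\xi_4=u_4-u_1+3u_2=u_3,\qquad u_5=2u_4-u_3+\xi_4=0 .$$
Both $V_0^5$ and $v_0^5$ are therefore $O(L^{-6})$. ∎

**Lemma A.5 (Stage).** Suppose stage $j$ starts with clock error at most $L^{-4}$, and its secrets have $\xi_p=O(L^{-4})$. Then Lemma A.3 applies to all its slots, and it ends with clock error at most $L^{-4}$. At the first index $s$ after the stage:

- each hot rail has $v_c^s=\Theta(L^{-2}/H_j)$ and $V_c^s\ge4v_c^s$;
- each cold rail has $|V_c^s|+|v_c^s|=O(1/(\Lambda H_j))$.

*Proof.* The selection slot leaves clock error $O(L^{-4})$, which the following reset reduces to at most $L^{-4}$. By (9), the hint gives each hot rail total force
$$\rho^{2k}\int\prod_ix_{\theta_i^j}=\Theta(\rho^{2k}\Lambda^{k/2})=\Theta(\sigma).$$
Let $\omega_m=(V_c,v_c)$ be a rail's state after this reset and $m$ further amplifier–reset pairs. By (7), both entries of $\omega_0$ are $\Theta(\sigma)$ on hot rails. They are negligible on cold rails.

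Consider an amplifier slot entered with $E_s\le L^{-4}$ and $\|\omega_m\|=O(L^{-2})$ on every rail. The two pulses of rail $c$ have $\xi_\pm=V_0^s\pm V_c^s$. For $X=x_++x_-$, Lemma A.3 gives
$$\int_{\rm slot}X=2e^{V_0^s}\cosh V_c^s+\widetilde O(\Lambda^{-1/2})=2+O(L^{-4}).$$
There are $O(L)$ rails. The clock error thus becomes $O(L^{-3})$, and Lemma A.4 restores it.

The two pulses belong to the same agent and have the same $g_p$. Subtracting their equations (4) gives, up to a negligible term,
$$F_c(t)=X(t)\tanh\big(V_c(t)+O(\zeta)\big).$$
Put $\delta=\|\omega_m\|+\zeta$. Since $\int X=O(1)$, the discrete Gronwall inequality gives $|V_c|+|v_c|=O(\delta)$ throughout the slot. Equation (6) then gives
$$V_c(t)=V_c^s+O\big(\delta(|t-s|+\Lambda^{-1/2})\big).$$
Consequently $\int_{\rm slot}F_c=2V_c^s+O(\delta L^{-4}+\zeta)$. The force on the rail is negligible during the reset. Applying (7) over the five slots yields
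$$\omega_{m+1}=P\omega_m+O\big(L^{-4}\|\omega_m\|+\zeta\big),\qquad P=\begin{pmatrix}11&5\\2&1\end{pmatrix}.$$

The positive matrix $P$ has eigenvalues $\lambda$ and $1/\lambda$. Work in a norm with $\|P\|=\lambda$. For $m\le J_j=O(L)$, induction gives
$$\omega_m=P^m\omega_0+O\big(\lambda^m(L^{-3}\|\omega_0\|+\zeta)\big).$$
Recall that $\lambda^{J_j}\sigma=\Theta(L^{-2}/H_j)$ and $\zeta=\sigma/\Lambda$. The display therefore maintains $\|\omega_m\|=O(L^{-2})$ and gives the stated sizes. Finally, $P$ maps every nonnegative vector to one whose first entry is at least five times its second, so $V_c^s\ge4v_c^s$ on hot rails. ∎

**Lemma A.6.** Invariant (I) holds through time $t^*$. At that time:

- all pulses have $z_p\le-\Lambda/13$;
- final secrets have $z_p=-L^3+o(1)$;
- final decoys have $z_p$ smaller than this by $\Omega(L^3)$.

*Proof.* We first check, stage by stage, the hypotheses of Lemma A.5 and the suppression of decoys. The first stage of any block has negligible clock error. Stage 0 has no decoys and reads no rails. Now suppose stage $j$ is complete.

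*Case 1: $H_j=1$.* The next secrets read only cold rails, so $\xi_p=V_0^s+O(L^6/\Lambda)=O(L^{-4})$. During their slot, hot rails receive negligible force, and cold rails receive nonpositive force up to negligible terms. By (6), $V_{\rm hot}(t)-V_{\rm cold}(t)=\Omega(L^{-2})$ throughout the slot. By (4), each decoy then has $z_p$ smaller than its agent's secret by $\Omega(L^3)$.

*Case 2: $H_j=M$.* Up to the end of stage $j$, candidates of level $j+1$ accumulate $|R_p|=\widetilde O(1/M)$. Afterwards, the rail values $y_c=v_c$ are constant up to negligible errors for as long as the block has non-negligible mass. This lasts $O(M)$ time, including at least $M/2$ time with mass near 1.

Thus $R_p\le\widetilde O(1/\Lambda)$ at all times, and $|R_p|=\widetilde O(1/\Lambda)$ for secrets. After the window, $R_p\le-\Omega(L^3)$ for decoys. This gives the hypotheses of the next stage and the same suppression as in Case 1. For $j=K-1$, it gives the assertions about final candidates.

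We can now verify (I) at time $\bar t$. Live pulses in their slots are covered by Lemma A.3. Decoys in their slots, and final candidates, are covered by the two cases and Lemma A.2.

Consider a pulse inside its window but outside its slot $s$. The clock bounds and (6) give $V_0(t)=\widetilde O(1+|t-s|)$. Any other coordinate of $\kappa_{p,l}$ receives negligible force until $\widetilde O(1)$ time before $s$, and has $v_c=\widetilde O(1)$. Hence $\langle\kappa_{p,l},V(t)\rangle=\widetilde O(1+|t-s|)$. Since $|t-s|\ge1/2$, equation (4) gives
$$z_p(t)\le-\Lambda(t-s)^2/3\le-\Lambda/12 .$$
Outside the window, Lemma A.2 gives $z_p\le-\Lambda/13$. This closes the induction. ∎

### A.5 Proof of Theorem 4.1

**Reward of NPG.** By (5), at time $t^*$ block $N$ has mass at least $e^{-\Lambda}$. The blocks $l\le N-2$ together have at most $e^{-\Lambda/2}$ times its mass. Two facts govern the rest of the run.

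- Against any profile of idle actions and final candidates, each action in block $N$ has $U$ larger than each action outside it by at least $\Gamma-\rho\Lambda L\ge\Gamma/2$. Indeed, a final candidate's bonus $D/\Lambda\ge\Lambda/\rho$ exceeds its $\widetilde O(1/\rho)$ contribution in other blocks. The prize only adds to this advantage.
- Against blocks $N-1$ and $N$, a pulse earns the same as the idle action.

Accumulated errors are $O(1)$. By induction on time, pulses and blocks $l\le N-2$ therefore remain negligible. After $8M$ further time units, block $N$ has gained $2\Lambda-O(1)$ in log-odds, so its mass is $1-o(1)$ from then on.

Up to negligible terms, a final secret never earns less than the idle action or a final decoy in this period. Once block $N$ dominates, the secret gains at least $D/(2\Lambda)\ge T^{1/5}$ in log-odds over the idle action per time unit. One unit later it has mass $1-o(1)$, and it retains that mass.

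By (1), all this occurs within $T_0$ steps. Thus $\pi^T$ wins the prize with probability $1-o(1)$, and $r(\pi^T)\ge0.9$.

**Communication Rounds.** Let $r^{(j)}$ be $r$ with the prize and hints $j,\dots,K-1$ deleted. It depends only on $\theta^0,\dots,\theta^j$. It agrees with $r$ unless $\boldsymbol a\in\{\theta^j,\dots,\theta^K\}$.

Take an algorithm with fewer than $K$ rounds, fix its randomness, and answer its $j$th round using $r^{(j)}$. The samples chosen in round $j$ are then independent of $\theta^j,\dots,\theta^K$. A joint action can match a secret of only one level, so it hits this set with probability at most $2^{-B(k+1)}$. The modified and true executions therefore agree except with probability
$$(A/T)^{k+1}2^{-B(k+1)}\le(2T^{-1/8})^{k+1}=o(1).$$
The modified output is independent of $\theta^K$, so it wins the prize with probability $o(1)$. The true expected reward is at most $1/50+o(1)\le0.1$.

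Finally,
$$K=\Omega(MN/L^2)\ge\frac{\sqrt{T_0}}{\rho\Lambda^5},$$
which exceeds the stated round bound for a suitable $C_1$. ∎

## B Proof of Theorem 4.2

**Total Movement.** We use a standard ascent argument (see Sun et al., 2023; Anagnostides et al., 2026). For an accurate run, let $\Delta_i=\pi_i^{t+1}-\pi_i^t$ and
$$d_t^2=\sum_i\langle\Delta_i,\ln\pi_i^{t+1}-\ln\pi_i^t\rangle=\eta\sum_i\langle\Delta_i,\hat\ell_i^t\rangle .$$
Pinsker's inequality gives $d_t^2\ge\sum_i\|\Delta_i\|_1^2$. The inequality $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$ gives $d_t\ge2\,\mathrm{Hel}(\pi^{t+1},\pi^t)$, where
$$\mathrm{Hel}(\pi,\pi')^2=\sum_i\big\|\sqrt{\pi_i}-\sqrt{\pi_i'}\big\|_2^2 .$$
By multilinearity,
$$r(\pi^{t+1})-r(\pi^t)\ge\frac{d_t^2}\eta-\varepsilon\sum_i\|\Delta_i\|_1-\frac n2\sum_i\|\Delta_i\|_1^2\ge d_t^2-n\varepsilon^2 .$$
Hence $\sum_td_t^2=O(1)$ and $\sum_td_t=O(\sqrt T)$.

Both algorithms work in at most $T$ phases. At the start $t_0$ of a phase, they reserve separate samples for each future step. The samples for step $t$ are then conditionally independent of $\pi^t$. All importance weights below are $O(1)$. By Hoeffding's inequality and a union bound, $O(\varepsilon^{-2}\log(AT))$ samples per estimate suffice, which gives the stated sample counts.

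**Part (a).** Use one round to obtain $\hat\ell^{t_0}$. Use a second to sample each action against each predicted policy
$$\tilde\pi_i^t\propto\pi_i^{t_0}\exp\big(\eta(t-t_0)\hat\ell_i^{t_0}\big).$$
Continue the phase while $\sum_{u=t_0}^{t-1}\max_i\|\hat\ell_i^u-\hat\ell_i^{t_0}\|_\infty\le5$. The weights $\pi_{-i}^t/\tilde\pi_{-i}^t$ are then at most $e^5$.

Suppose a completed phase has $s$ steps, and let $E$ be its sum of $d_t^2$. Estimation errors contribute at most $2\varepsilon T\le4$ to the trigger. Each true gradient differs from the first by at most $\sqrt{nsE}$. Thus $ns^3E\ge1$. By Hölder's inequality, the number of completed phases is at most
$$n^{1/4}\sum s^{3/4}E^{1/4}=O(T^{3/4}).$$

**Part (b).** Split $\pi_j^t=\pi_j^-+\pi_j^+$, where $\pi_j^-=\min\{\pi_j^t,4\pi_j^{t_0}\}$. Let $m_t=\sum_j\|\pi_j^+\|_1$. Continue the phase while $m_t\le(\varepsilon/2)^{1/k}$.

Expand $\ell_i(a,\pi^t)$ according to the set $S$ of other agents that use their $+$ part. The terms with $|S|\ge k$ total at most $m_t^k\le\varepsilon/2$, and we discard them.

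For $|S|<k$, enumerate the at most $A^k$ action tuples of $S\cup\{i\}$, and sample the remaining agents from $\pi^{t_0}$. This takes one round per phase. Reweighting to $\pi^-$ uses weights at most $4^n$. Estimate each tuple's value within $\varepsilon/2^{n+1}$ and sum against $\pi_S^+$. The result is an $\varepsilon$-accurate gradient.

Where $\pi_j^t>4\pi_j^{t_0}$, we have $\pi_j^t\le4\big(\sqrt{\pi_j^t}-\sqrt{\pi_j^{t_0}}\big)^2$. Therefore
$$m_t\le4\,\mathrm{Hel}(\pi^t,\pi^{t_0})^2\le\Big(\sum_{u=t_0}^{t-1}d_u\Big)^2 .$$
Each completed phase thus uses at least $(\varepsilon/2)^{1/(2k)}$ of the total movement $O(\sqrt T)$. ∎

## C Proof of Theorem 5.1

Write $T'$ for the horizon in the statement. Put $T=\lfloor T'/(\ln T')^3\rfloor$, $L=\ln T$ and $c=k+4$. Take the game $r$ and policy $\pi^0$ of Appendix A with horizon $T$, accuracy $T^{-(k+3)/2}$ and action bound $T^{\mu-c}$. Let $r_0=r-1/50$. It vanishes on block 0 and is at least $-O(1/\Lambda)$ everywhere. In this appendix, time is measured in NPG steps.

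**The Modified Game.** Call the idle actions and the actions of block 0 *defaults*. Make $T^\mu$ copies of each idle action and $NT^c$ copies of each action in block 0. The uniform policy then gives non-default actions total mass at most $T^{-c}$. Merging copies turns an accurate run into an equally accurate run, so we treat them as one action.

Two agents that previously had a single action become a timer $\tau\in\{0,1\}$ and a gate $\gamma\in\{0,1\}$. The action $\gamma=0$ has $T^c$ copies. Define
$$r'=\frac1{50}+\gamma\,(L^{-2}+r_0)+\tau\Big(\sum_{i=0}^{k+1}\Phi_i(a_i)-\frac1T-\frac\gamma{100}\Big),$$
where the $\Phi_i$ are chosen below. Define reference probabilities by
$$\bar\tau_t=\frac1{1+e^{\eta t/T}},\qquad \ln\frac{\bar\gamma_t}{1-\bar\gamma_t}=-cL+\eta\sum_{u<t}\Big(L^{-2}-\frac{\bar\tau_u}{100}\Big).$$
The gate's log-odds first decrease and then increase. We have $\bar\gamma_t\le T^{-c}$ until a time $t_1=\Theta(TL^2)$, and $1-\bar\gamma_t\le T^{-c}$ from a time $t_2=t_1+O(L^3)$ onward. After $t_1$, the value $\bar\tau_t$ is negligible. Put
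$$X=\eta\sum_{t<t_2}\bar\tau_t=\Theta(T),\qquad Y=\eta\sum_{t_1\le t<t_2}\bar\gamma_t=O(L^3).$$

Let $m_i(a)$ be the value of $r_0$ when agent $i$ plays $a$ and the others play defaults. It does not depend on the secrets. Measure log-odds against a default, and choose $\Phi_i$ so that
$$\text{initial log-odds of }a+X\Phi_i(a)+Ym_i(a)=\text{log-odds of }a\text{ under }\pi^0 .$$
Then $\Phi_i=0$ on defaults. For other actions, the initial log-odds are $-O(L)$, the target lies in $[-o(T),-L^3]$, and $Ym_i=o(1)$. Hence $-o(1)\le\Phi_i\le0$, and $r'\in[0,1]$.

**Warm-up.** We claim that, up to time $t_2$, non-default actions have mass $O(T^{-c})$. Assume this at all earlier times. Before $t_1$, assume also that the gate is open with probability $O(T^{-c})$. The errors then accumulate as follows.

1. Through $t_1$, the timer's log-odds differ from the reference by $O(T^{1-c}L^2)$. Afterwards its probability stays negligible, because the gate can only lower it.
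2. The gate's log-odds consequently differ from the reference by $O(T^{2-c}L^4)$.
3. The other log-odds differ by $O(T^{3-c})$ from their initial values plus the corresponding partial sums of $X\Phi_i+Ym_i$.

Since $\Phi_i\le0$ and $Ym_i=o(1)$, these bounds preserve both assumptions and prove the claim.

At time $t_2$, the original agents therefore play $\pi^0$, up to log-weight errors $O(T^{-k-1})=O(\rho^{2k+2})$. From then on the gate's log-odds increase, and the original agents follow an $O(T^{-c})$-accurate run of $r$. These errors meet the accumulated-error bounds of Section A.1. Since $t_2+T\le T'$, the reward at step $T'$ is at least $0.9$.

**Communication Rounds.** Every action set has size at most $A=(T')^\mu$. The $\Phi_i$ are independent of the secrets, so the argument of Section A.5 applies unchanged to $r'$. It allows
$$(T^{\mu-c-1})^{k+1}\ge\big(A/(T')^{k+6}\big)^{k+1}$$
samples and gives a lower bound of $\widetilde\Omega(T^{3/4})=\widetilde\Omega((T')^{3/4})$ rounds. ∎
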